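\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Raking with sources of unknown dependence:\\ the price of a single set of weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sample from a finite table is reweighted by using $K$ margins, each learned from another sample of proportional size. Nothing is assumed about the dependence between these $K+1$ samples. We show that one set of weights cannot in general preserve the accuracy of all of them, and we measure the loss in the local asymptotic minimax sense. The price of a weighting is the largest factor by which it inflates the error of a statistic that one sample could supply alone. Among smooth weightings, such as the raking-ratio method, the least price is the projection constant of the space of consistent margins. When the tables are broken down by a growing number of identical strata, the least price among all weightings has the same limit as this constant. In the worst case the least price is of order $\sqrt K$. It lies between $(1+\sqrt K)/2$ and $(1+\sqrt{K+1})/2$ when $K$ is a power of $4$, and a damped raking achieves the upper bound. For margins with a bounded number of cells the worst case is of order $K^{1/4}$. It is of order $\sqrt{\log K}$ if, in addition, the sources have a common size whose ratio to the sample size tends to infinity. Smooth weightings achieve neither of the last two orders.\\

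\noindent \textit{Keywords:} Raking-ratio method, auxiliary information, unknown dependence, minimax theory, projection constants, covariance intersection.\\

\noindent \textit{MSC Classification:} 62D05, 62C20, 62H17, 46B07.
\end{abstract}

\section{Introduction}

\textbf{Description.} The raking-ratio method~\cite{DS40,IK68} and its relatives~\cite{DS92} attach one weight to each individual of a sample, and these weights then serve for every variable. This is much of their appeal: all estimates come from one measure, so they agree with each other. When the auxiliary margins are exact, or are estimated with a known joint covariance, using one measure loses nothing in the usual first-order theory. Indeed, by the Gauss--Markov theorem, a single linear adjustment is best for all variables at once. Margins are often collected from several sources, however, and then only the accuracy of each source is known. This paper determines what a single set of weights costs in that situation.\medskip

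\noindent \textbf{Literature.} Albertus and Berthet~\cite{AB19} proved that raking to true margins increases no asymptotic variance. Albertus~\cite{Alb19} replaced the true margins by multinomial estimates based on $n_1,n_2,\dots$ individuals. He obtained the same Gaussian limit, for a fixed number of steps, when the sample size $n$ satisfies $n\log n=o(\min_k n_k)$. His model prescribes the law of each source and does not require independence. Calibration to estimated totals with a specified or estimable covariance is treated in~\cite{RN97,Mer04,DV10}, and raking to two misspecified margins in~\cite{LMPH24}.

Unknown dependence has mostly been studied for linear or asymptotically linear rules. In sensor fusion the standard rule is covariance intersection~\cite{JU97}, which has optimality properties among linear fusions of two estimates~\cite{RNAH15}. Cocci and Plagborg-M{\o}ller~\cite{CP21} minimize the worst-case standard error over minimum distance estimators, one parameter at a time. Armstrong and Koles\'ar~\cite{AK21} treat the parallel problem with bounded biases. We do not know of earlier bounds on the loss caused by using one measure for all parameters, valid for arbitrary nonlinear rules.\medskip

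\noindent \textbf{Sources of unknown dependence.} The question of~\cite{Alb19} is whether learned margins can safely be used to reweight a sample. We keep its model, on a finite space, and let the ratios $n_k/n$ have arbitrary positive limits. We call price of a weighting the largest factor by which it inflates the root mean square error of a statistic, relative to a single table from which that statistic can be read.

Theorem~\ref{ThmProj} relates the least price to a classical invariant of Banach space theory, the relative projection constant~\cite{Sob41,Gru60,KLL83}. For smooth weightings the relation follows by duality. The main point is that, once the tables are broken down by many identical strata, no weighting of any kind does appreciably better. This is a statistical counterpart of the linearization of Lipschitz projections by Lindenstrauss~\cite{Lin64}, with no regularity assumption on the rule. Theorem~\ref{ThmOrder} then gives the order of the least price in the worst case over systems of $K$ sources:
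\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & smooth weightings & all weightings \\ \hline
any number of cells & $\sqrt K$ & $\sqrt K$ \\ \hline
bounded number of cells & $\sqrt K$ & $K^{1/4}$ \\ \hline
the same, with $n_k/n=\lambda\to\infty$ & $\sqrt K$ & $\sqrt{\log K}$ \\ \hline
\end{tabular}
\end{center}
The loss $K^{1/4}$ already occurs for the one-way margins of $K$ independent binary variables. The same example shows how large the sources have to be. To gain substantially on these margins without harming other variables, any weighting needs sources of size at least of order $Kn$.

All statements are asymptotic in $n$, for a fixed finite table. We do not determine the dependence on the number of cells between the first two rows. The lower bounds use general couplings of the sources, and we make no claim for dependence caused only by overlapping samples. Proposition~\ref{ProBias} shows that the loss $\sqrt K$ also occurs for independent samples with small biases.\medskip

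\noindent \textbf{Organization.} Section~\ref{SecNot} sets up the model, Section~\ref{SecRes} states the results and Section~\ref{SecApp} applies them. Section~\ref{SecProof} contains the proofs. Appendix~\ref{App} constructs the system of binary margins used in two of the lower bounds.

\section{Results of the paper}

\subsection{Main notation}\label{SecNot}

\textbf{Framework.} Let $P$ be a probability measure giving positive mass to each point of a finite set $\cX$. Let $\cA^{(1)},\dots,\cA^{(K)}$ be partitions of $\cX$, each with at least two cells, and let $\cA^{(0)}$ be the partition into points. Fix $\lambda_1,\dots,\lambda_K>0$, put $\lambda_0=1$ and $n_k=\lceil\lambda_kn\rceil$. We call $(\cX,P,(\cA^{(k)}),(\lambda_k))$ a \emph{system}.

The data are frequency tables $\PP'_0,\dots,\PP'_K$, where $\PP'_0=\PP_n$ is the empirical measure of the statistician. A joint law of the data is \emph{admissible} for a population $Q$ if each $n_k\PP'_k$ is multinomial with $n_k$ trials and cell probabilities $Q[\cA^{(k)}]$.

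Let $H_k\subset L^2(P)$ be the space of centered functions that are constant on the cells of $\cA^{(k)}$, and let $E_k$ be the orthogonal projection of $H_0$ onto $H_k$. Thus $\|f\|^2=\mathrm{Var}_P(f)$ for $f\in H_0$. The populations close to $P$ are $P_{n,h}=(1+h/\sqrt n)P$, $h\in H_0$.\medskip

\noindent \textbf{Weightings and their price.} A \emph{weighting} $T=(T_n)$ is a sequence of signed measures of total mass one on $\cX$, computed from the data. It may depend on the system. With probability tending to one the sample visits every point, and $T_n$ is then a set of weights on the individuals. The risk of $T$ for $f\in H_0$ is
\begin{align}
R(T,f)=\lim_{b\to\infty}\limsup_{n\to\infty}\ \sup_{\|h\|\le b}\ \sup\ \E\Big[b\wedge n\big(T_n(f)-P_{n,h}(f)\big)^2\Big],\label{DefR}
\end{align}
where the inner supremum is over the laws admissible for $P_{n,h}$. If $f\in H_k$, the $k$-th table alone estimates the mean of $f$ with risk $\|f\|^2/\lambda_k$. We therefore define
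\begin{align}
\price(T)=\max_{0\le k\le K}\ \sup_{f\in H_k,\,\|f\|=1}\sqrt{\lambda_kR(T,f)},\qquad \rho=\inf_T\price(T).\label{DefPrice}
\end{align}
Consider the following norm on $H_0$:
\begin{align*}
\kappa(f)=\min\Big\{\sum_{k=0}^K\frac{\|g_k\|}{\sqrt{\lambda_k}}\ :\ f=\sum_{k=0}^Kg_k,\ g_k\in H_k\Big\}.
\end{align*}
The map $f\mapsto\sqrt{R(T,f)}$ is homogeneous and subadditive, and $\kappa(f)\le\|f\|/\sqrt{\lambda_k}$ on $H_k$. Hence
\begin{align}
\price(T)=\sup_{f\ne0}\frac{\sqrt{R(T,f)}}{\kappa(f)}.\label{PriceKappa}
\end{align}

\noindent \textbf{Smooth weightings.} We call $T$ \emph{smooth} if $T_n=\Psi(\PP'_0,\dots,\PP'_K)$ for a fixed map $\Psi$ that is differentiable at the tables of $P$ and sends the tables of $Q$ to $Q$, for all $Q$ near $P$. The raked measure of~\cite{Alb19}, after any fixed number of steps, is smooth. So is the \emph{damped raking}
\begin{align*}
T_n^\omega=\operatorname*{argmin}_Q\ \sum_{k=0}^K\omega_k\lambda_k\,\KL\big(Q[\cA^{(k)}]\,\big\|\,\PP'_k\big),
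\end{align*}
where $\omega_k>0$, $\sum_k\omega_k=1$, and $Q$ ranges over probability measures. We set $T_n^\omega=\PP_n$ if the criterion is identically infinite. The first-order conditions are those of raking, with the $k$-th ratio raised to the power $\omega_k\lambda_k/(\omega_0+\omega_k\lambda_k)$. This estimator is not new: it is an entropic form of ridge calibration~\cite{Cha96}, and an unbalanced scaling problem in the sense of~\cite{CPSV18}.\medskip

\noindent \textbf{Projection constant.} On $\HH=H_0\oplus\dots\oplus H_K$ we use the Hilbert norm $\|\cdot\|_2$ and the dual pair of norms $\|y\|_\infty=\max_k\|y_k\|$ and $\|y\|_1=\sum_k\|y_k\|$. Define $A:H_0\to\HH$ by $(Ah)_k=\sqrt{\lambda_k}E_kh$. Its range is the space of consistent margins, each expressed in units of its own standard error. The relative projection constant of this space is
\begin{align*}
\Lambda=\min\big\{\|\Pi\|_{\infty\to\infty}\ :\ \Pi\text{ is a linear projection of }\HH\text{ onto }A(H_0)\big\}.
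\end{align*}

\noindent \textbf{Strata.} For $s\ge1$, the system \emph{broken down by $s$ strata} has space $\cX\times\{1,\dots,s\}$, with the product of $P$ and the uniform law. Its $k$-th partition has the cells $C\times\{j\}$, $C\in\cA^{(k)}$, $1\le j\le s$, and the $\lambda_k$ are unchanged. For instance, each source reports its table region by region. We write $\rho_s$ and $\Lambda_s$ for the constants of this system.

\subsection{Main results}\label{SecRes}

The first statement shows that $\kappa(f)$ is the error to aim for when only $f$ matters. For $f\ne0$, any real-valued estimator can be written as $T_n(f)$, so it covers all estimators.

\begin{pro}\label{ProOne}
For every system and every $f\in H_0$,
$$\inf_TR(T,f)=\inf_\omega R(T^\omega,f)=\kappa(f)^2.$$
\end{pro}

\noindent For linear rules this is essentially known~\cite{JU97,CP21}. The extension to all rules uses a hardest one-dimensional subproblem, as in~\cite{Don94}. By~\eqref{PriceKappa}, we have $\rho\ge1$, and $\rho$ is exactly the cost of choosing the weights before $f$.

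\begin{thm}\label{ThmProj}
The following holds for every system.
\begin{itemize}
\item[(i)] The least price of a smooth weighting is $\Lambda$. In particular $\rho\le\Lambda$. The damped raking with equal $\omega_k$ has price at most $(1+\sqrt{K+1})/2$.
\item[(ii)] When the system is broken down by $s$ strata,
$$\lim_{s\to\infty}\rho_s=\lim_{s\to\infty}\Lambda_s=\sup_{s\ge1}\Lambda_s\ \ge\ \Lambda.$$
\end{itemize}
\end{thm}

\noindent Let $\rho^*(K,m)$ be the supremum of $\rho$ over the systems with $K$ sources whose partitions $\cA^{(1)},\dots,\cA^{(K)}$ have at most $m$ cells. The size of $\cX$ is not restricted.

\begin{thm}\label{ThmOrder}
Let $K\ge1$ and $2\le m<\infty$.
\begin{itemize}
\item[(i)] We have $\rho^*(K,\infty)\le(1+\sqrt{K+1})/2$. If $K=4^\ell$ with $\ell\ge1$, then $\rho^*(K,\infty)\ge(1+\sqrt K)/2$.
\item[(ii)] We have
$$\frac{K^{1/4}}{\sqrt{2\pi}}-\frac12\ \le\ \rho^*(K,m)\ \le\ 9\sqrt{m-1}\,K^{1/4}.$$
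The lower bound holds for the uniform law on $\{-1,1\}^K$, with the coordinate partitions and $\lambda_1=\dots=\lambda_K=\sqrt K$.
\item[(iii)] Fix $\cX$, $P$ and partitions with at most $m$ cells, and let $\lambda_1=\dots=\lambda_K=\lambda$. Then
$$\limsup_{\lambda\to\infty}\rho\le2e\sqrt{m+1+\log K}.$$
If $K=16^\ell$ with $\ell\ge1$, there exist $\cX$, $P$ and two-cell partitions for which
$$\liminf_{\lambda\to\infty}\rho\ge\frac{\sqrt{\log K}}7,\qquad\liminf_{\lambda\to\infty}\Lambda\ge\frac{1+\sqrt K}2.$$
\end{itemize}
\end{thm}

\noindent Repeating a source decreases neither $\rho$ nor $\Lambda$, because the two copies may coincide. The theorem therefore gives all the orders in the table of the introduction, for every $K\ge2$.

\subsection{Statistical applications}\label{SecApp}

\textbf{Size of the sources.} Let $\widetilde\PP^{(K)}$ be the weighting of~\cite{Alb19} obtained by raking $\PP_n$ once to each of $\PP'_1,\dots,\PP'_K$. On $\{-1,1\}^K$, let $x_k$ be the coordinates and put $f_\varepsilon=K^{-1/2}\sum_k\varepsilon_kx_k$ for $\varepsilon\in\{-1,1\}^K$. Under the uniform law, the unweighted sample has risk $1$ for all these functions.

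\begin{pro}\label{ProSize}
For every system and every $f\in H_0$,
\begin{align}
R(\widetilde\PP^{(K)},f)\le\Big(1+\sum_{k=1}^K\frac1{\lambda_k}\Big)\|f\|^2.\label{SizeUp}
\end{align}
For the uniform law on $\{-1,1\}^K$, with the coordinate partitions and $\lambda_1=\dots=\lambda_K=\lambda$, every weighting satisfies
\begin{align}
\max_kR(T,x_k)+\frac\lambda K\max_\varepsilon R(T,f_\varepsilon)\ge\frac12\Big(\sqrt{\frac2\pi}-\frac1{\sqrt\lambda}\Big)_+^2.\label{SizeLow}
\end{align}
\end{pro}

\noindent One pass of raking is thus nearly harmless when every source is much larger than $Kn$. No method removes the factor $K$. For $\lambda\ge25$ the right side of~\eqref{SizeLow} exceeds $1/6$, so a weighting that divides the risk of each margin by $12$ multiplies the risk of some $f_\varepsilon$ by at least $K/(12\lambda)$.\medskip

\noindent \textbf{Independent sources with small biases.} Suppose now that the tables are independent, but that the $k$-th one is drawn from $(1+h/\sqrt n+\beta_k/\sqrt{n_k})P$ for $0\le k\le K$, where $\beta\in\HH$ and $\|\beta\|_\infty\le1$. Each linear statistic of each table then has a bias of at most one standard error. Define $R^{\rm bias}$ by~\eqref{DefR}, with the inner supremum taken over these $\beta$.

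\begin{pro}\label{ProBias}
For every system and every $f\in H_0$, $\inf_TR^{\rm bias}(T,f)\le2\kappa(f)^2$. When the system is broken down by $s$ strata,
$$\liminf_{s\to\infty}\ \inf_T\ \sup_{f\ne0}\frac{\sqrt{R^{\rm bias}(T,f)}}{\kappa(f)}\ge\sup_{s\ge1}\Lambda_s.$$
\end{pro}

\noindent \textbf{Costing data.} Consider the budget problem of~\cite{Alb19} for one function $f$, under unknown dependence. If an individual of the $k$-th sample costs $c_k>0$, the product of the budget and the minimax mean square error is asymptotically $\kappa(f)^2\sum_kc_k\lambda_k$, by Proposition~\ref{ProOne}. By H\"older's inequality its infimum over the $\lambda_k$ is
$$\min\Big\{\Big(\sum_{k=0}^Kc_k^{1/3}\|g_k\|^{2/3}\Big)^3\ :\ f=\sum_{k=0}^Kg_k,\ g_k\in H_k\Big\}.$$
It is approached by taking $n_k$ nearly proportional to $(\|g_k\|/c_k)^{2/3}$ for a minimizing decomposition.

\section{Proof}\label{SecProof}

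We first reduce the problem to a Gaussian one. A \emph{Gaussian coupling} is a random element $\xi$ of $\HH$ such that each $\xi_k$ is standard Gaussian in $H_k$. It need not be jointly Gaussian. For $\|u\|_\infty\le1$, an example is
\begin{align}
\eta^u_k=Zu_k+(I-u_ku_k^t)^{1/2}\zeta_k,\qquad0\le k\le K,\label{OneFactor}
\end{align}
where $Z\in\R$ and $\zeta\in\HH$ are independent and standard Gaussian. It satisfies $\E\ip{\eta^u}{v}^2\ge\ip uv^2$ for all $v\in\HH$.

We encode the data by $Y^{(n)}\in\HH$ and a weighting by $a_n\in H_0$, where
$$Y_k^{(n)}=\sqrt{n_k}\Big(\frac{\PP'_k}{P[\cA^{(k)}]}-1\Big),\qquad a_n=\sqrt n\Big(\frac{T_n}P-1\Big).$$
The loss in~\eqref{DefR} is then $b\wedge\ip{a_n-h}f^2$. For $y\in\HH$, let $r_n(y)$ be the tables obtained by rounding, for each $k$, all but one of the counts $n_k(1+y_k/\sqrt{n_k})P[\cA^{(k)}]$. The last count is fixed by the total, and an arbitrary table is used if a count is negative.

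\begin{lem}\label{LemRound}
For each $b$ there is a sequence $\epsilon_n\to0$ with the following property. For every $\|h\|\le b$ and every Gaussian coupling $\xi$, there exist data, with a law admissible for $P_{n,h}$, that equal $r_n(Ah+\xi)$ with probability at least $1-\epsilon_n$.
\end{lem}

\begin{proof}
The law of the $k$-th table of $r_n(Ah+\xi)$ does not depend on the coupling. By the multinomial local limit theorem and Scheff\'e's lemma, its total variation distance to the required law tends to zero, uniformly in $\|h\|\le b$. Correct each table by a maximal coupling and add the $K+1$ error probabilities.
\end{proof}

A \emph{rule} is a continuous map $\psi:\HH\to H_0$ such that $\psi(y+Ah)=\psi(y)+h$. A weighting \emph{follows} $\psi$ if $a_n-\psi(Y^{(n)})\to0$ uniformly over bounded values of $Y^{(n)}$. Every rule is followed by some weighting, namely the one with $a_n=\psi(Y^{(n)})$.

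\begin{lem}\label{LemUp}
If $T$ follows $\psi$, then $R(T,f)=\sup_\xi\E\ip{\psi(\xi)}f^2$, where $\xi$ ranges over Gaussian couplings. Consequently,
\begin{align}
\price(T)^2=\max_k\ \sup_{g\in H_k,\,\|g\|=1}\ \sup_\xi\ \E\ip{(A\psi(\xi))_k}g^2.\label{Block}
\end{align}
\end{lem}

\begin{proof}
Let $h_n\to h$ and take any laws admissible for $P_{n,h_n}$. By the central limit theorem in each block, $Y^{(n)}$ is tight and each of its limit laws is that of $Ah+\xi$ for a Gaussian coupling $\xi$. The loss is bounded and continuous, which gives the upper bound on $R$. Lemma~\ref{LemRound} with $h=0$ gives the lower bound. Then~\eqref{Block} follows from~\eqref{DefPrice}.
\end{proof}

\begin{lem}\label{LemTrunc}
Let $V$ be a random vector and $t$ a real random variable, both square integrable. As $b\to\infty$, $\inf_a\E[b\wedge(\ip aV-t)^2]$ increases to $\inf_a\E(\ip aV-t)^2$.
\end{lem}

\begin{proof}
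Take near minimizers $a_b$ in the linear span of the support of $V$. If they are unbounded, then along a subsequence $a_b/\|a_b\|$ tends to a vector that is not almost surely orthogonal to $V$. The integrand then tends to infinity with positive probability, which is impossible by Fatou's lemma. Hence a subsequence converges, and Fatou's lemma gives the claim.
\end{proof}

All the lower bounds on $\rho$ come from the next lemma, in which the target $f$ is random and may be correlated with the noise.

\begin{lem}\label{LemLow}
Let $f\in H_0$ be bounded and random, let $\xi\in\HH$ be random, and let $\theta\in H_0$ be centered Gaussian and independent of $(f,\xi)$. Suppose that, given $f$, the law of each $\xi_k$ is at most $C$ times the standard Gaussian law. Put $Y=A\theta+\xi$ and
$$\cB=\inf_a\E\ip{a(Y)-\theta}f^2,$$
where $a:\HH\to H_0$ is measurable. Then $\E R(T,f)\ge\cB/C$ for every weighting $T$. If $\kappa(f)\le1$ almost surely, then $\rho^2\ge\cB/C$.
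\end{lem}

\begin{proof}
Given $f$, divide the law of $\xi$ by $C$. If $C>1$, add $1-1/C$ times the product of the normalized missing parts of its marginals. The result is the law of a Gaussian coupling. Let $R_{n,b}(f)$ be the double supremum in~\eqref{DefR}, and let $\cB_b$ be defined as $\cB$ with the loss truncated at $b$. Apply Lemma~\ref{LemRound} with $h=\theta$ whenever $\|\theta\|\le b$. Since $a_n$ evaluated at $r_n(Y)$ is a function of $Y$, we get
$$\E R_{n,b}(f)\ge C^{-1}\big(\cB_b-b\,\PP(\|\theta\|>b)\big)-b\epsilon_n.$$
As $R_{n,b}\le b$, Fatou's lemma gives $\E R(T,f)\ge\limsup_n\E R_{n,b}(f)$. Finally $b\,\PP(\|\theta\|>b)\to0$, and $\cB_b\uparrow\cB$ by Lemma~\ref{LemTrunc} applied conditionally on $Y$. The last assertion follows from~\eqref{PriceKappa}.
\end{proof}

\subsection{Proof of Proposition~\ref{ProOne}}

We may assume $f\ne0$. Since $A^*v=\sum_k\sqrt{\lambda_k}v_k$, duality gives
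\begin{align}
\kappa(f)=\min\{\|v\|_1:A^*v=f\}=\max\{\ip hf:\|Ah\|_\infty\le1\}.\label{Dual}
\end{align}

\noindent\textbf{Step 1.} By differentiation, a smooth weighting follows a linear rule $L$, with $LA=I$. Conversely, every left inverse $L$ of $A$ comes from an affine $\Psi$. For such a weighting,
\begin{align}
R(T,f)=\sup_\xi\E\ip\xi{L^*f}^2=\|L^*f\|_1^2.\label{LinRisk}
\end{align}
Indeed, the upper bound is Minkowski's inequality, and the lower bound is given by~\eqref{OneFactor} with $\ip u{L^*f}=\|L^*f\|_1$.\medskip

\noindent\textbf{Step 2.} At the tables of $P$, the criterion defining $T^\omega$ is strictly convex and is minimized at $P$, with a positive definite Hessian. By the implicit function theorem, $T^\omega$ is smooth and follows the weighted least squares rule
$$L_\omega y=\operatorname*{argmin}_h\sum_k\omega_k\|y_k-(Ah)_k\|^2.$$
The vector $v=L_\omega^*f$ minimizes $\sum_k\|v_k\|^2/\omega_k$ under the constraint $A^*v=f$. Let $\bar v$ attain the minimum in~\eqref{Dual}. By the Cauchy--Schwarz inequality,
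$$R(T^\omega,f)=\|v\|_1^2\le\sum_k\frac{\|v_k\|^2}{\omega_k}\le\sum_k\frac{\|\bar v_k\|^2}{\omega_k}.$$
The right side tends to $\kappa(f)^2$ as $\omega_k\to\|\bar v_k\|/\kappa(f)$.\medskip

\noindent\textbf{Step 3.} Let $h$ attain the maximum in~\eqref{Dual} and put $u=Ah$. Apply Lemma~\ref{LemLow} with the fixed target $f$, with $\xi=\eta^u$, and with $\theta=th$, where $t\sim\mathcal N(0,\tau^2)$. Then $Y$ is a function of $t+Z$ and $\zeta$, so
$$R(T,f)\ge\kappa(f)^2\,\mathrm{Var}(t\mid t+Z)=\kappa(f)^2\frac{\tau^2}{1+\tau^2}.$$
Let $\tau\to\infty$.

\subsection{Proof of Theorem~\ref{ThmProj}}\label{SecProj}

The projections onto $A(H_0)$ are the maps $AL$ with $LA=I$. Let
$$\mathcal K=\{(f,u)\in H_0\times\HH:\kappa(f)\le1,\ \|u\|_\infty\le1\}.$$
By~\eqref{PriceKappa},~\eqref{LinRisk} and~\eqref{Dual}, a smooth weighting that follows $L$ has price
\begin{align}
\max_{(f,u)\in\mathcal K}\ip{Lu}f=\|AL\|_{\infty\to\infty}.\label{LinPrice}
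\end{align}
With equal $\omega_k$, the projection $\Pi=AL_\omega$ is orthogonal, so $2\Pi-I$ preserves $\|\cdot\|_2$. Therefore
$$2\|\Pi y\|_\infty\le\|y\|_\infty+\|y\|_2\le(1+\sqrt{K+1})\|y\|_\infty.$$
This proves (i).

For (ii), since $\rho_s\le\Lambda_s$, it suffices to show that $\liminf_s\rho_s\ge\Lambda_{s_0}$ for each $s_0$. The idea is to make the sources dependent along a single random combination of the strata. The data do not reveal this dependence, and on that combination any weighting acts no better than a linear rule.\medskip

\noindent\textbf{Step 1.} With $s$ strata, $H_k$ becomes the orthogonal sum of $s$ copies of $H_k$ and of the space $\R^{s-1}$ of centered functions of the stratum. The $k$-th projection acts as $E_k$ on each copy of $H_0$, and as the identity on $\R^{s-1}$. Hence, if $s\ge rs_0$, the spaces and projections for $s$ strata contain $r$ copies of those for $s_0$ strata as an orthogonal summand. On the complement we take $\theta=0$, a null target and independent standard noise, so that the complement plays no role in Lemma~\ref{LemLow}.

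From now on $H_k$, $A$, $\mathcal K$ and $\Lambda$ refer to the system with $s_0$ strata. We write elements of the $r$ copies as matrices with $r$ columns.\medskip

\noindent\textbf{Step 2.} The set $\mathcal K$ is compact and $\ip{Lu}f^2$ is convex in $L$. By~\eqref{LinPrice} and the minimax theorem, there is a random element $(f,u)$ of $\mathcal K$ such that
\begin{align}
\E\ip{Lu}f^2\ge\Lambda^2\quad\text{whenever }LA=I.\label{Prior}
\end{align}
Let $\xi^\circ$ have first column $\eta^u$ and $r-1$ standard Gaussian columns. Let $\theta^\circ$ have $r$ columns with law $\mathcal N(0,\tau^2I)$, and let $O$ be uniform on the orthogonal group of $\R^r$. The pair $(f,u)$, the underlying Gaussian variables and $O$ are all independent. Put
$$\theta=\theta^\circ O,\qquad\xi=\xi^\circ O,\qquad w=O^te_1,$$
and take the target $fw^t$. By~\eqref{Dual} its norm $\kappa$ is at most one. Given $(f,u,O)$, each block of $\xi$ is standard Gaussian, and $\theta$ is Gaussian and independent of $(f,u,O,\xi)$. So Lemma~\ref{LemLow} applies with $C=1$.

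Write $Y^\circ=A\theta^\circ+\xi^\circ$, so that $Y=Y^\circ O$. Let $v=\theta w$ and $y=Yw=Av+\eta^u$ be the first columns of $\theta^\circ$ and $Y^\circ$. For $s\ge rs_0$ we obtain
$$\rho_s^2\ge\cB^{(r)}=\inf_a\E\ip{a(Y)w-v}f^2.$$

\noindent\textbf{Step 3.} Write $a(Y)=L(Y)Y+a^\perp(Y)$, where the rows of $a^\perp(Y)$ are orthogonal to those of $Y$. Given $(Y,Y^\circ,\theta^\circ,f)$, the matrix $O$ is uniform on $\{O:Y^\circ O=Y\}$. This law is invariant under right multiplication by the reflection in the row space of $Y$, which changes the sign of $a^\perp(Y)w$. Hence $a^\perp(Y)w$ is conditionally centered, and removing $a^\perp$ does not increase the risk.

Given $(Y^\circ,\theta^\circ,f)$, the matrix $Y$ is uniform on an orbit determined by $S=YY^t=Y^\circ(Y^\circ)^t$. Thus $Y$ and $(y,v,f)$ are independent given $S$, and
$$\cB^{(r)}\ge\inf_{L(\cdot)}\E\ip{L(S)y-v}f^2,$$
where $L(S)$ is any linear map from $\HH$ to $H_0$ depending measurably on $S$.\medskip

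\noindent\textbf{Step 4.} We have $S=W+yy^t$, where $W$ is independent of $(y,v,f)$ and has the Wishart law with $r-1$ degrees of freedom and covariance $\Gamma=\tau^2AA^*+I$. Let $D=\dim\HH$ and $r>D+2$. For fixed $y$, the density of $W+yy^t$ with respect to the law of $W$, evaluated at $W$, is
$$(1-y^tW^{-1}y)_+^{(r-D-2)/2}\exp\big(y^t\Gamma^{-1}y/2\big).$$
It tends to one in probability as $r\to\infty$, because $W/r\to\Gamma$. The law of $(y,v,f)$ does not depend on $r$, so the total variation distance between $(S,y,v,f)$ and $(W,y,v,f)$ tends to zero. Truncate the loss at $b$, replace $S$ by $W$, and then let $b\to\infty$ using Lemma~\ref{LemTrunc}. This gives
$$\liminf_{r\to\infty}\cB^{(r)}\ge\inf_L\E\ip{Ly-v}f^2,$$
where $L$ is now deterministic.\medskip

\noindent\textbf{Step 5.} For such an $L$, put $\alpha^2=\E\ip{Lu}f^2$ and $\gamma^2=\E\|(I-LA)^*f\|^2$. Since $v$ is centered and independent of $(f,\eta^u)$,
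$$\E\ip{Ly-v}f^2=\tau^2\gamma^2+\E\ip{L\eta^u}f^2\ge\tau^2\gamma^2+\alpha^2.$$
As $(Ah)_0=h$, the map $z\mapsto Lz+(I-LA)z_0$ is a left inverse of $A$. Applying~\eqref{Prior} to it and using $\|u_0\|\le1$, we find $\alpha+\gamma\ge\Lambda$. Hence $\tau^2\gamma^2+\alpha^2\ge\Lambda^2/(1+\tau^{-2})$. Letting $\tau\to\infty$ proves (ii).

\subsection{Proof of Theorem~\ref{ThmOrder}}

The subscript $*$ denotes the blocks $1,\dots,K$, and we write $Bh=(Ah)_*$. Note that $y_*-By_0$ does not change when $Ah$ is added to $y$.

The upper bound in (i) is Theorem~\ref{ThmProj}(i). For the lower bound, apply Theorem~\ref{ThmProj}(ii) to the system of Appendix~\ref{App}, and let $\lambda\to\infty$ in~\eqref{AppBound}. That inequality also gives the assertion on $\Lambda$ in (iii). For the lower bound in (ii), take $\lambda=\sqrt K$ in~\eqref{SizeLow}, which is proved in Section~\ref{SecSize}. Its left side is then at most $2\price(T)^2/\sqrt K$. The three remaining bounds are proved in the three steps below.\medskip

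\noindent\textbf{Step 1.} We prove the upper bound in (ii). We add bounded noise to the sources, which brings every coupling close in relative entropy to the independent one, and then use the Pitman estimator designed for independent sources. The use of added noise and the entropy inequality to control the effect of dependence is borrowed from adaptive data analysis~\cite{RZ16}.

Fix an orthonormal basis of each of $H_1,\dots,H_K$. This gives $d\le K(m-1)$ coordinates. Let $U$ be independent of $\xi$, with $d$ independent coordinates of density
$$q(x)=t^{-1}\cos^2(\pi x/2t),\qquad|x|\le t.$$
The Fisher information of $q$ is $\pi^2/t^2$. Let $p$ be the convolution of $q$ with the standard Gaussian density, and let $\mathsf h$ denote differential entropy. By de Bruijn's identity, the derivative of the entropy of $q*\mathcal N(0,\sigma^2)$ with respect to $\sigma^2$ is half its Fisher information, and convolution does not increase Fisher information~\cite{Sta59}. Hence $\mathsf h(p)-\mathsf h(q)\le\pi^2/(2t^2)$.

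Let $\E^\circ$ refer to the coupling with independent blocks. Under it, $\xi_*+U$ has density $p^{\otimes d}$ and is independent of $\xi_0$. For any Gaussian coupling, by convexity, the relative entropy of the law of $(\xi_0,\xi_*+U)$ with respect to this reference law is at most
\begin{align}
\E\,\KL\big(q^{\otimes d}(\cdot-\xi_*)\,\big\|\,p^{\otimes d}\big)=d\big(\mathsf h(p)-\mathsf h(q)\big)\le\frac{\pi^2d}{2t^2}.\label{Entropy}
\end{align}
The equality only uses that each coordinate of $\xi_*$ is standard Gaussian.

Put $z=\xi_*+U-B\xi_0$ and
$$G(z)=\E^\circ[\xi_0\mid z]=\frac{\int x\,p^{\otimes d}(z+Bx)e^{-\|x\|^2/2}dx}{\int p^{\otimes d}(z+Bx)e^{-\|x\|^2/2}dx}.$$
This function is continuous, so $\psi(y)=y_0-\E_UG(y_*+U-By_0)$ is a rule. By Jensen's inequality it suffices to bound~\eqref{Block} with $\psi(\xi)$ replaced by $\delta=\xi_0-G(z)$. Since $BG(z)=\E^\circ[\xi_*+U\mid z]-z$, we have, with $U_0=0$,
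$$(A\delta)_k=\xi_k+U_k-\E^\circ[\xi_k+U_k\mid z],\qquad0\le k\le K.$$
Let $g\in H_k$ be a unit vector. The two terms containing $U_k$ contribute at most $2t\sqrt{m-1}$ to $|\ip{(A\delta)_k}g|$. The variable $V=\E^\circ[\ip{\xi_k}g\mid z]$ satisfies $\E^\circ e^{V^2/4}\le\sqrt2$, by Jensen's inequality. The entropy inequality $\E F\le\KL+\log\E^\circ e^F$ and~\eqref{Entropy} give
$$\E V^2\le2\pi^2d/t^2+2\log2.$$
Therefore
$$\rho\le1+2t\sqrt{m-1}+\frac{\pi\sqrt{2K(m-1)}}t+\sqrt{2\log2}.$$
For $t=K^{1/4}$ this is at most $9\sqrt{m-1}\,K^{1/4}$.\medskip

\noindent\textbf{Step 2.} We prove the upper bound in (iii). Let $\nu=\max(2,\log K)$ and $|y_*|=(\sum_{k\ge1}\|y_k\|^\nu)^{1/\nu}$. Define $\psi(y)=y_0+a$, where $a\in(\ker B)^\perp$ minimizes $|y_*-By_0-Ba|$. The norm $|\cdot|$ is strictly convex, so $a$ is unique and continuous in $y$, and $\psi$ is a rule. Since $B\psi(\xi)$ is the point of the range of $B$ nearest to $\xi_*$, we have $|B\psi(\xi)|\le2|\xi_*|$. The moment bound $\E\|\xi_k\|^\nu\le(m-1+\nu)^{\nu/2}$ gives
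$$(\E|\xi_*|^2)^{1/2}\le K^{1/\nu}\sqrt{m-1+\nu}\le e\sqrt{m+1+\log K}.$$
This bounds the blocks $k\ge1$ in~\eqref{Block}. For $k=0$, the component of $\psi(\xi)$ in $\ker B$ is that of $\xi_0$. The other component has norm $O(\lambda^{-1/2})|\xi_*|$, because $B$ is $\sqrt\lambda$ times a fixed map. So this block contributes at most $1+o(1)$.\medskip

\noindent\textbf{Step 3.} We prove the lower bound on $\rho$ in (iii), for the system of Appendix~\ref{App}. The range of $B$ is the space of fixed vectors of a symmetric orthogonal matrix $M$. As $K=16^\ell$, we have $M=N\otimes N$, where $N$ is the same matrix in size $J=\sqrt K$. Its entries are $\pm J^{-1/2}$ and its diagonal is positive. Arrange the sources in a $J\times J$ array. For a uniform pair $(i,j)$ put
$$x=\sqrt J\,e_i\otimes Ne_j,\qquad\text{so that}\qquad Mx=\sqrt J\,Ne_i\otimes e_j.$$
The vector $x$ has entries $\pm1$ on row $i$, and $Mx$ has entries $\pm1$ on column $j$. Both vanish elsewhere, and $\ip x{Mx}=1$.

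Let $t^2=\log J$. Let $\theta$ and $\xi_0$ be standard Gaussian and $\zeta\sim\mathcal N(0,I_K/2)$, independent of each other and of $(i,j)$. Choose one of two scenarios with equal probabilities.
\begin{itemize}
\item In the first, $\xi_*=tx+\zeta$ and the source $k$ is uniform in column $j$.
\item In the second, $\xi_*=-tMx+\zeta$ and the source $k$ is uniform in row $i$.
\end{itemize}
The target is $f=\sqrt\lambda\varphi_k$, where $\varphi_k$ is the unit vector spanning $H_k$. Thus $\kappa(f)\le1$. Given $k$, each coordinate of $\xi_*$ is shifted by $\pm t$ with probability $1/J$. Its density with respect to the standard Gaussian law is therefore at most $\sqrt2(1+e^{t^2}/J)=2\sqrt2$. So Lemma~\ref{LemLow} applies with $C=2\sqrt2$.

Since $x+Mx$ is fixed by $M$, there is $\delta\in H_0$ with $B\delta=t(x+Mx)$ and $\|\delta\|=O(\lambda^{-1/2})$. For large $\lambda$ we can couple the scenarios, with the same $(i,j,\zeta)$, so that with probability at least $1/2$ the pair $(\theta,\xi_0)$ of the second is that of the first plus $(\delta,-\delta)$. On this event $Y$ is the same in both. The two values $\Delta_1,\Delta_2$ of $B(a(Y)-\theta)$ then satisfy $\Delta_1-\Delta_2=t(x+Mx)$ and $M\Delta_1=\Delta_1$. Hence
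$$\ip{\Delta_1}{Mx}-\ip{\Delta_2}x=t(J+1).$$
By the Cauchy--Schwarz inequality, the mean square of $\Delta_1$ on column $j$ and that of $\Delta_2$ on row $i$ add up to at least $t^2/2$. Thus $\cB\ge t^2/8$, and $\rho^2\ge(\log K)/(32\sqrt2)\ge(\log K)/49$.

\subsection{Proof of Proposition~\ref{ProSize}}\label{SecSize}

\textbf{Step 1.} The linearization of the $k$-th raking step is $a\mapsto(I-E_k)a+y_k/\sqrt{\lambda_k}$. Put $f_K=f$ and $f_{k-1}=(I-E_k)f_k$. By~\eqref{LinRisk},
$$\sqrt{R(\widetilde\PP^{(K)},f)}=\|f_0\|+\sum_{k=1}^K\frac{\|E_kf_k\|}{\sqrt{\lambda_k}}.$$
Since $\|f_0\|^2+\sum_{k\ge1}\|E_kf_k\|^2=\|f\|^2$, the Cauchy--Schwarz inequality gives~\eqref{SizeUp}.\medskip

\noindent\textbf{Step 2.} On the cube, identify $H_k=\R x_k$ with $\R$ for $k\ge1$. Take $\theta=\sum_k\theta_kx_k$ with independent $\theta_k\sim\mathcal N(0,2)$, and let $\xi$ be standard Gaussian in $\HH$. Put $\varepsilon_k=\mathrm{sign}(\xi_k)$. With probability $1/2$ the target is $x_k$, for an independent uniform index $k$. Otherwise it is $\pm\sqrt{\lambda/K}\,f_\varepsilon$, with an independent uniform sign. Because of this sign, each $\xi_k$ is standard Gaussian given the target, and Lemma~\ref{LemLow} applies with $C=1$.

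Given $Y$, the variable $\xi_k$ is Gaussian with variance $\sigma^2=\lambda/(\lambda+3/2)$, and its mean $\mu_k$ satisfies $\E\mu_k^2=1-\sigma^2$. Since $|\E[\varepsilon_k\mid Y]|\le\sqrt{2/\pi}\,|\mu_k|/\sigma$, we get
$$\E\big(\E[\varepsilon_k\mid Y]\big)^2\le\frac3{\pi\lambda}\le\frac1\lambda.$$
Let $a$ have finite risk, and put $\Delta=a(Y)-\theta$ and $\Delta_k=\ip\Delta{x_k}$. The variable $\xi_k-\sqrt\lambda\Delta_k=Y_k-\sqrt\lambda\ip{a(Y)}{x_k}$ is a function of $Y$. Its $L^2$ norm is at most $1+(\lambda\E\Delta_k^2)^{1/2}$. Hence
$$\sqrt{\frac2\pi}-\sqrt\lambda\,\E[\varepsilon_k\Delta_k]=\E\big[\varepsilon_k(\xi_k-\sqrt\lambda\Delta_k)\big]\le\frac1{\sqrt\lambda}+(\E\Delta_k^2)^{1/2}.$$
Averaging over $k$ gives $\alpha+\gamma\ge\sqrt{2/\pi}-1/\sqrt\lambda$, where
$$\alpha^2=\frac1K\sum_{k=1}^K\E\Delta_k^2,\qquad\gamma^2=\frac\lambda K\,\E\ip\Delta{f_\varepsilon}^2.$$
The risk of $a$ is $(\alpha^2+\gamma^2)/2\ge(\alpha+\gamma)^2/4$. As $\E R(T,f)$ is at most half the left side of~\eqref{SizeLow}, that inequality follows.

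\subsection{Proof of Proposition~\ref{ProBias}}

Here $Y^{(n)}$ converges in law to $Ah+\beta+\zeta$, with $\zeta$ standard Gaussian in $\HH$. With $v=L_\omega^*f$ we get
$$R^{\rm bias}(T^\omega,f)=\|v\|_2^2+\|v\|_1^2\le2R(T^\omega,f),$$
and Proposition~\ref{ProOne} gives the first assertion.

The local limit theorem gives Lemma~\ref{LemRound} in this model, with $\xi=\beta+\zeta$, uniformly in $\|\beta\|_\infty\le1$. So the bound $\E R^{\rm bias}(T,f)\ge\cB$ of Lemma~\ref{LemLow} holds whenever the law of $\xi$ given the target is a mixture of such laws. In Step 2 of Section~\ref{SecProj}, replace $\eta^u$ by $u+\zeta$. Given $(f,u,O)$, the noise is then standard Gaussian plus $uw^t$, and $\|uw^t\|_\infty\le1$. Steps 3 to 5 are unchanged, since $\E\ip{L(u+\zeta)}f^2\ge\E\ip{Lu}f^2$.

\appendix

\section{Calculation of a large projection constant}\label{App}

Subspaces of $\ell_\infty^K$ with a large projection constant are classically built from Hadamard matrices and equiangular lines~\cite{Sob41,KLL83}. We realize one of them by binary margins.

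Let $K=4^\ell$ and index the sources by $k\in\mathbb F_2^{2\ell}$. For $x\in\mathbb F_2^{2\ell}$ put $\phi(x)=x_1x_2+\dots+x_{2\ell-1}x_{2\ell}$. Let $\cX_0=\{x:\phi(x)=0\}$, and let $P$ be uniform on $\cX=\cX_0\times\{-1,1\}$. Source $k$ reports the frequencies of the two values of
$$\varphi_k(x,\epsilon)=\epsilon(-1)^{k\cdot x},$$
and every source has relative size $\lambda$. Each $\varphi_k$ is centered with unit norm, so we identify $Bh$ with $(\sqrt\lambda\ip h{\varphi_k})_k\in\R^K$.

The vectors $K^{-1/2}((-1)^{k\cdot x})_k$, $x\in\cX_0$, form an orthonormal basis of the range $\mathcal V$ of $B$. The indicator of $\cX_0$ is $(1+(-1)^\phi)/2$, and summing over one pair of coordinates at a time gives $\sum_x(-1)^{\phi(x)+k\cdot x}=\sqrt K(-1)^{\phi(k)}$. Hence the orthogonal projection onto $\mathcal V$ is $(I+M)/2$, where
$$M_{kk'}=K^{-1/2}(-1)^{\phi(k+k')}.$$
In particular $M$ is symmetric and orthogonal, and $D_0=\dim\mathcal V=(K+\sqrt K)/2$. The nonzero singular values of $B$ all equal $\sqrt{\lambda K/D_0}$.

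Let $Ly=L_0y_0+L_*y_*$ be a left inverse of $A$ with $\|AL\|_{\infty\to\infty}=\Lambda$, where $y_0$ is the block of the sample and $y_*$ those of the sources. The $K\times K$ matrix $Q=BL_*$ has absolute row sums at most $\Lambda$, and $MQ=Q$. Therefore
$$\Tr Q=\Tr(MQ)\le\sqrt K\,\Lambda.$$
Any $v\in\mathcal V$ equals $Bh$ for some $h$ with $\|h\|=\sqrt{D_0/(\lambda K)}\,\|v\|_2$. Since $L_0+L_*B=I$,
$$\|v-Qv\|_2=\|BL_0h\|_2\le\sqrt K\,\Lambda\|h\|=\Lambda\sqrt{D_0/\lambda}\,\|v\|_2.$$
As $Q$ takes its values in $\mathcal V$, this gives $\Tr Q\ge D_0(1-\Lambda\sqrt{D_0/\lambda})$. The two bounds on the trace yield
\begin{align}
\Lambda\ge\frac{D_0}{\sqrt K+D_0^{3/2}/\sqrt\lambda},\label{AppBound}
\end{align}
and the right side tends to $(1+\sqrt K)/2$ as $\lambda\to\infty$.

\end{document}
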